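# A short complexity proof for the Darvay–Takács interior-point algorithm in linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the iteration bound for the full-Newton step algorithm of Darvay and Takács. The proof measures centrality by the vector $z=e-\mu/(xs)$. The barrier update is affine in $z$, and the Newton step squares $z$ apart from the usual second-order term. One lemma and one induction then suffice. For the feasible starting point $x^0=s^0=e$ and the update parameter $\theta=1/(12\sqrt n)$, we recover the bound of $\lceil 12\sqrt n\log((n+4)/\epsilon)\rceil$ iterations. The same argument allows every $0<\theta\le 1/(8\sqrt n)$ and every strictly feasible starting point with $\|z\|\le 1/8$.

**Keywords** Interior-point algorithm · Linear optimization · Algebraic equivalent transformation · Full-Newton step · Proximity measure · Polynomial complexity

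## 1 Introduction

The modern theory of interior-point methods (IPMs) for linear optimization (LO) began with the work of Karmarkar [5]. Kojima et al. [8] and Monteiro and Adler [12] showed that short primal–dual steps along the central path reduce the duality gap by a constant factor in $O(\sqrt n)$ iterations. Textbook treatments are given by Roos et al. [13] and Wright [14]. Mehlhorn and Saxena [10] presented a particularly elementary analysis of the classical Newton direction.

Other directions arise when the centering equation $xs=\mu e$ is rewritten before it is linearized, an idea due to Darvay [1]. With $v=\sqrt{xs/\mu}$, Zhang and Xu [15] worked with the form $v^2=v$. Darvay and Takács [2] applied $\varphi(t)=t^2$ to both sides of this equation and then used Newton's method. Their main result [2, Theorem 1 and Corollary 1] concerns the feasible starting point $x^0=s^0=e$ and the update parameter $\theta=1/(12\sqrt n)$. It states that the algorithm finds an $\epsilon$-solution in at most
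$$\left\lceil 12\sqrt n\,\log\frac{n+4}{\epsilon}\right\rceil$$
iterations. The proof consists of five lemmas about the scaled directions and the proximity measure
$$\delta(x,s;\mu)=\frac12\left\|\frac{v-v^3}{2v^2-e}\right\|.\tag{1}$$
The condition $v>e/\sqrt2$ has to be maintained alongside the bound on $\delta$.

Kheirfam and Nasrollahi [7] extended this method to a class of directions, Guerra [3] carried their extension over to semidefinite optimization, and Kheirfam [6] gave an infeasible version of the original algorithm. Illés et al. [4] developed a unified analysis for a class of transformations of the centering equation. Recently, Lee and Yun [9] adapted that analysis to infeasible methods. Like [2], the analyses in [4, 6, 9] measure proximity by the norm of the sum of the scaled directions.

In this paper we leave the algorithm of [2] unchanged and analyse it through the vector
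$$z=e-\frac{\mu}{xs}.$$
The barrier update replaces $z$ by $(1-\theta)z+\theta e$. The Newton step gives $x_+s_+=\mu/(e-z^2)+\Delta x\Delta s$. The condition $v>e/\sqrt 2$ becomes $\|z\|_\infty<1$, so it needs no separate attention. As a result, the proof uses no scaled system, no continuity argument in the step length and no monotone auxiliary functions. It also gives slightly more than [2]. For any strictly feasible starting point with $\|z\|\le1/8$, the parameter $\theta$ may be as large as $1/(8\sqrt n)$, and $n+4$ may be replaced by $\mu^0(n+1/15)$, where $\mu^0=(x^0)^Ts^0/n$.

Several ingredients are borrowed. The induction has the classical form of [8, 12]. Bounding $\Delta x\Delta s$ through its positive entries is a standard device, see Mizuno et al. [11] and [14]. The sign argument for strict feasibility appears in [10, Claim 5]. The closest model for our proof is Karrenbauer's argument for the classical direction, reported in [10, Sect. 3]. It too uses the $\ell_1$ norm, avoids scaled directions and takes a neighbourhood of radius $\theta\sqrt n$. Finally, the formula for $x_+s_+$ is present in [2, (16)], written in terms of $v$. Our contribution is the choice of the variable $z$ for this direction, which lets these elementary tools finish the analysis in one step.

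Section 2 fixes the notation. Section 3 recalls the algorithm and expresses its two operations in terms of $z$. Section 4 contains the proof, and Sect. 5 concludes.

## 2 The linear optimization problem

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $b\in\mathbb R^m$ and $c\in\mathbb R^n$. We study the primal–dual pair
$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\tag{P}$$
$$\max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.\tag{D}$$
Products, quotients, powers and inequalities of vectors are componentwise, and $e$ is the all-one vector. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$ norm.

A triple $(x,y,s)$ is *strictly feasible* if $Ax=b$, $A^Ty+s=c$, $x>0$ and $s>0$. Its duality gap is $c^Tx-b^Ty=x^Ts$. The strictly feasible triples with $xs=\mu e$ for some $\mu>0$ form the central path. As in [2], a triple with $x,s\ge0$ is an *$\epsilon$-solution* if
$$\max\left(x^Ts,\ \|b-Ax\|,\ \|c-A^Ty-s\|\right)\le\epsilon .$$
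For a strictly feasible triple this just means $x^Ts\le\epsilon$.

## 3 The search direction and the proximity measure

Let $(x,y,s)$ be strictly feasible, let $\mu>0$, and put $v=\sqrt{xs/\mu}$. For $v>e/\sqrt2$, the direction of Darvay and Takács [2, (7) with $\varphi(t)=t^2$] is defined by
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad \frac{s\Delta x+x\Delta s}{\mu}=\frac{v^2-v^4}{2v^2-e}.\tag{2}$$
This system has a unique solution, because eliminating $\Delta x$ and $\Delta s$ leaves a system with the positive definite matrix $A\,\mathrm{diag}(x/s)A^T$. The first two equations show that the step preserves the equality constraints and that
$$\Delta x^T\Delta s=-(A\Delta x)^T\Delta y=0.\tag{3}$$

The algorithm is displayed in Fig. 1. If $\epsilon\ge(x^0)^Ts^0$, it stops without iterating, so from now on we assume $0<\epsilon<(x^0)^Ts^0$.

> **Input:** an accuracy $\epsilon>0$, an update parameter $0<\theta<1$, and a strictly feasible $(x^0,y^0,s^0)$ such that $x^0s^0>\mu^0e/2$, where $\mu^0=(x^0)^Ts^0/n$.
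>
> $(x,y,s):=(x^0,y^0,s^0)$; $\ \mu:=\mu^0$;
>
> **while** $x^Ts>\epsilon$ **do**
>
> &emsp;&emsp;$\mu:=(1-\theta)\mu$;
>
> &emsp;&emsp;solve (2);
>
> &emsp;&emsp;$(x,y,s):=(x+\Delta x,\ y+\Delta y,\ s+\Delta s)$;
>
> **end**

**Fig. 1** The primal–dual algorithm of Darvay and Takács

We measure the distance to the central path by
$$\sigma(x,s;\mu)=\|z\|,\qquad\text{where}\qquad z=z(x,s;\mu)=e-\frac{\mu}{xs}.$$
Since $v^2=e/(e-z)$, the condition $v>e/\sqrt2$ is equivalent to $-e<z<e$. In particular, the direction is defined whenever $\sigma(x,s;\mu)<1$.

Dividing the last equation of (2) by $v^2=xs/\mu$ gives
$$\frac{\Delta x}{x}+\frac{\Delta s}{s}=\frac{e-v^2}{2v^2-e}=-\frac{z}{e+z}.\tag{4}$$
The effect of the barrier update follows directly from the definition of $z$:
$$z(x,s;(1-\theta)\mu)=(1-\theta)\,z(x,s;\mu)+\theta e.\tag{5}$$

## 4 Analysis of the algorithm

Write $(x_+,y_+,s_+)=(x+\Delta x,\,y+\Delta y,\,s+\Delta s)$. The following lemma collects everything we need about a full-Newton step.

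**Lemma 1** *Let $(x,y,s)$ be strictly feasible, let $\mu>0$, and suppose that $\sigma=\sigma(x,s;\mu)\le\frac14$. Then $(x_+,y_+,s_+)$ is strictly feasible, and*
$$\sigma(x_+,s_+;\mu)\le2\sigma^2,\qquad x_+^Ts_+\le\mu\left(n+\tfrac1{15}\right).$$

*Proof* Put $\alpha=\Delta x/x$ and $\beta=\Delta s/s$. By (4) we have $e+\alpha+\beta=e/(e+z)$. Therefore
$$\frac{x_+s_+}{\mu}=\frac{(e+\alpha)(e+\beta)}{e-z}=e+g+h,\qquad\text{where}\quad g=\frac{z^2}{e-z^2},\quad h=\frac{\alpha\beta}{e-z}=\frac{\Delta x\Delta s}{\mu}.\tag{6}$$
As $|z_i|\le\frac14$ for all $i$, we have $g\ge0$ and $e^Tg\le\frac{16}{15}\sigma^2\le\frac1{15}$. By (3) we have $e^Th=0$. Summing the entries of (6) thus proves the bound on $x_+^Ts_+$.

From $4\alpha\beta\le(\alpha+\beta)^2$ and (4) we get
$$h\le\frac{z^2}{4(e-z)(e+z)^2}=\frac{g}{4(e+z)}\le\frac g3 .$$
The entries of $h$ add up to zero, so $\|h\|_1$ is twice the sum of the positive ones. Hence $\|h\|_1\le\frac23e^Tg$, and
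$$\|g+h\|\le\|g+h\|_1\le\tfrac53\,e^Tg\le\tfrac{16}{9}\sigma^2\le\tfrac19.\tag{7}$$

In particular, $e+g+h\ge\frac89e$. By (6), the vectors $e+\alpha$ and $e+\beta$ have a positive product. Their sum $e+e/(e+z)$ is also positive. So both are positive, that is, $x_+>0$ and $s_+>0$. Finally, (6) and (7) give
$$\sigma(x_+,s_+;\mu)=\left\|\frac{g+h}{e+g+h}\right\|\le\frac98\cdot\frac{16}9\,\sigma^2=2\sigma^2.\qquad\square$$

The iteration bound follows by induction.

**Theorem 1** *Let $0<\theta\sqrt n\le\rho\le\frac18$, and let $(x^0,y^0,s^0)$ be strictly feasible with $\sigma(x^0,s^0;\mu^0)\le\rho$. Then the algorithm in Fig. 1 is well defined, its iterates are strictly feasible, and it stops with an $\epsilon$-solution after at most*
$$\left\lceil\frac1\theta\log\frac{\mu^0\left(n+\frac1{15}\right)}{\epsilon}\right\rceil$$
*iterations.*

*Proof* Let $\mu^k=(1-\theta)^k\mu^0$. We claim that the $k$-th iterate is strictly feasible and satisfies
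$$\sigma(x^k,s^k;\mu^k)\le\rho,\qquad (x^k)^Ts^k\le\mu^k\left(n+\tfrac1{15}\right).$$
This is true for $k=0$. If it is true for $k$, then (5) gives
$$\sigma(x^k,s^k;\mu^{k+1})\le\rho+\theta\sqrt n\le2\rho\le\tfrac14.\tag{8}$$
So the next step is defined, and Lemma 1 proves the claim for $k+1$, because $2(2\rho)^2\le\rho$.

Since $\mu^k\le\mu^0\exp(-k\theta)$, the duality gap is at most $\epsilon$ as soon as $k\theta\ge\log\left(\mu^0(n+\frac1{15})/\epsilon\right)$. $\square$

The main result of Darvay and Takács [2, Theorem 1 and Corollary 1] is a special case.

**Corollary 1** *Let $(x^0,y^0,s^0)$ be feasible with $x^0=s^0=e$, and let $\theta=\frac1{12\sqrt n}$. Then the algorithm in Fig. 1 finds an $\epsilon$-solution of (P) and (D) in at most*
$$\left\lceil12\sqrt n\,\log\frac{n+4}{\epsilon}\right\rceil$$
*iterations. For $\theta=\frac1{8\sqrt n}$, at most $\left\lceil8\sqrt n\,\log\frac{n+1/15}{\epsilon}\right\rceil$ iterations are needed.*

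*Proof* Here $\mu^0=1$ and $\sigma(x^0,s^0;\mu^0)=0$. Apply Theorem 1 with $\rho=\theta\sqrt n$. $\square$

**Remark 1** The statements in [2] also mention a threshold $\tau=\frac1{10}$ for the measure (1). This threshold does not occur in the algorithm, and the proof above does not need it. It is nevertheless respected. For $v>e/\sqrt2$, substituting $v^2=e/(e-z)$ in (1) gives
$$4\delta^2=\sum_{i=1}^n\frac{z_i^2}{(1-z_i^2)(1+z_i)}.\tag{9}$$
For $x^0=s^0=e$ and $\theta=\frac1{12\sqrt n}$ we may take $\rho=\frac1{12}$. Then (8) shows that $\sigma\le\frac16$ both before and after each barrier update. The denominators in (9) are therefore at least $\frac{35}{36}\cdot\frac56$, so $4\delta^2\le\frac6{175}<\frac1{25}$. Thus $\delta<\frac1{10}$ throughout the run.

Conversely, $(1-t^2)(1+t)\le\frac{32}{27}$ for $|t|<1$. By (9), every point with $v>e/\sqrt2$ and $\delta<\frac1{10}$ has $\sigma^2<\frac{32}{675}<\frac1{16}$. Hence Lemma 1 covers the whole $\tau$-neighbourhood of [2]. From any strictly feasible point of that neighbourhood, one step with $\mu$ held fixed produces a point from which the induction in Theorem 1 can start with $\rho=\frac18$.

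## 5 Conclusion

We reproved the complexity theorem of Darvay and Takács using the proximity measure $\sigma=\|e-\mu/(xs)\|$. A barrier update increases $\sigma$ by at most $\theta\sqrt n$, and for $\sigma\le\frac14$ a full-Newton step reduces it to at most $2\sigma^2$. Strict feasibility, quadratic convergence and the bound on the duality gap all come from the single identity (6). For strictly feasible starting points with $\sigma\le\frac18$, the argument admits $\theta=1/(8\sqrt n)$ in place of $1/(12\sqrt n)$. The order of the iteration bound is unchanged.
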